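\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{mathptmx}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbf R}
\newcommand{\norm}[1]{\lVert#1\rVert}
\DeclareMathOperator{\inte}{int}

\title{Fritz John Pseudoinvex Vector Problems over Cones:\\ A Proof without Separation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper concerns a theorem of V.~I.~Ivanov: a differentiable vector problem with a cone constraint is Fritz John pseudoinvex exactly when all its Fritz John critical points are weak global minimizers.

We prove it, under the original hypotheses, by minimizing one quadratic function over the cone of multipliers. The minimizer gives the pseudoinvexity kernel by a formula. The only tools are the Weierstrass theorem and differentiation along a ray.

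The same kernel also yields Ivanov's characterizations of pseudoconvex vector functions and of Fritz John pseudoconvex problems.

2020 {\it Mathematics Subject Classification:} 90C26; \quad 90C29; \quad 90C46; \quad 26B25

{\it Key words and phrases:} vector optimization; cone constraints; Fritz John points; pseudoinvexity; Gordan's theorem
\end{abstract}

\section{Introduction}
Critical points of a nonconvex problem need not solve it, and invexity describes the problems in which they do. Martin \cite{mar85} obtained such a description for scalar problems with inequality constraints. For vector problems in which both the objective and the constraint are ordered by cones, Ivanov \cite[Theorem 4]{iva14} showed that the right notion is Fritz John pseudoinvexity. This is the most general result of \cite{iva14}, and we call it the main theorem.

The proof in \cite{iva14} maps the cone of multipliers into the space of the variables, shows that the image is pointed, separates the convex hull of its unit vectors from the origin, and converts the resulting strict inequalities into interior inclusions. It rests on five lemmas, Carath\'eodory's theorem, strong separation and the bipolar theorem, and it needs the image to be closed. One can shorten it by quoting Gordan's theorem over cones (see \cite{ska82}), but this only moves the difficulty into the quotation. The usual proof of that theorem separates a subspace from an open cone at distance zero from it, and then identifies the separating vector as a multiplier by the bipolar theorem.

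In this paper, we replace these steps by the minimization of
\[
q(w)=\tfrac12\norm{A^Tw}^2-e\cdot w
\]
over the cone $D$ of multipliers. Here $A$ is the Jacobian of the data and $e$ is an interior point of the polar cone $D^*$. At a noncritical point $q$ is coercive on $D$, and the first-order condition at its minimizer is already the inclusion that pseudoinvexity asks for. Because we minimize over $D$ itself, we need no property of its image and no bipolar theorem. Because of the term $e\cdot w$, we land in the interior of $D^*$ without having to characterize it. No separation theorem or convex hull occurs.

Proving theorems of the alternative by minimization is an old idea. Dax \cite{dax97} proved Farkas' lemma by least squares, and Contesse, Hiriart-Urruty and Penot \cite{con17} did the same for the polyhedral Gordan theorem. For general cones, Nesterov \cite{nes26} proved a variant of Gordan's theorem by minimizing a self-concordant barrier. Pouchol, Tr\'elat and Zhang \cite{pou26} derived Farkas-type results from Fenchel--Rockafellar duality, with a functional of the same shape as $q$. Up to sign, $q$ is the Lagrange dual function of a least-norm problem, familiar for the orthant from maximal margin classification \cite{bos92}. Thus neither the statement of Lemma \ref{key} nor the least squares principle is ours. Our contribution is to apply the principle in a form that leaves no further convex analysis to be done.

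The sections are arranged as follows. Section \ref{prel} contains the minimization argument. In Sections \ref{fun} and \ref{pcx} we use it to recover the results of \cite{iva14} on pseudoconvexity. In Section \ref{pinv} we obtain the main theorem. Its entire proof consists of Section \ref{prel} and the three sentences after Theorem \ref{main}.

\section{Preliminaries}\label{prel}
All cones contain the origin. For a cone $Q\subset\R^k$ put
\[
Q^*:=\{v\in\R^k\mid v\cdot w\ge 0\textrm{ for all }w\in Q\}.
\]
This is a closed convex cone. We call $Q$ pointed iff $Q\cap(-Q)=\{0\}$. If $Q$ is convex, then
\begin{equation}\label{add}
\inte(Q)+Q\subset\inte(Q),
\end{equation}
because the left side is an open subset of $Q$.

\begin{lemma}\label{key}
Let $D\subset\R^k$ be a closed convex cone with $\inte(D^*)\ne\emptyset$, and let $A$ be a $k\times s$ matrix. Then $A\eta\in-\inte(D^*)$ for some $\eta\in\R^s$ if and only if $A^Tw\ne0$ for all $w\in D\setminus\{0\}$.
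\end{lemma}
\begin{proof}
Let $A\eta\in-\inte(D^*)$, $w\in D$ and $A^Tw=0$. For small $\varepsilon>0$ we have $-A\eta-\varepsilon w\in D^*$. The scalar product with $w$ gives $-\varepsilon\norm{w}^2\ge0$, so $w=0$.

Conversely, let $A^Tw\ne0$ on $D\setminus\{0\}$. The unit vectors of $D$ form a compact set, so $\norm{A^Tw}\ge c\norm{w}$ on $D$ for some $c>0$. Fix $e\in\inte(D^*)$. The function
\[
q(w):=\tfrac12\norm{A^Tw}^2-e\cdot w
\]
is at least $\frac12c^2\norm{w}^2-\norm{e}\,\norm{w}$ on the closed set $D$, and hence attains its minimum over $D$ at some $w^0$. Put $\eta:=-A^Tw^0$. For each $w\in D$ the ray $w^0+tw$, $t\ge0$, lies in $D$. Therefore
\[
0\le\frac{d}{dt}\,q(w^0+tw)\Big|_{t=0}=(-A\eta-e)\cdot w.
\]
This says that $-A\eta\in e+D^*$, and $e+D^*\subset\inte(D^*)$ by (\ref{add}).
\end{proof}

The next standard fact supplies the interior point.

\begin{lemma}\label{solid}
A convex cone $Q\subset\R^k$ has nonempty interior if and only if $Q^*$ is pointed.
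\end{lemma}
\begin{proof}
Since $Q^*\cap(-Q^*)=Q^\perp$, the cone $Q^*$ is pointed iff $Q$ contains a basis of $\R^k$. A set with interior points contains a basis. Conversely, the positive combinations of a basis taken from $Q$ form an open subset of $Q$.
\end{proof}

From now on, $X\subset\R^s$ is open, $f:X\to\R^n$ and $g:X\to\R^m$ are Fr\'echet differentiable with Jacobians $Jf$ and $Jg$, and $C\subset\R^n$, $K\subset\R^m$ are closed convex cones such that $C^*$ and $K^*$ are pointed. We study the problem
\[
C\textrm{-minimize }f(x)\quad\textrm{over}\quad S:=\{x\in X\mid g(x)\in-K\}.\tag{P}
\]
For $x\in S$ put $M^*(x):=\{\mu\in K^*\mid\mu\cdot g(x)=0\}$ and $M^{**}(x):=(M^*(x))^*$.

\begin{definition}[\cite{iva14}]
A point $x\in S$ is a weak global minimizer of {\rm (P)} iff no $y\in S$ satisfies $f(y)\in f(x)-\inte(C)$. It is a Fritz John critical point iff
\[
Jf(x)^T\lambda+Jg(x)^T\mu=0\quad\textrm{for some nonzero}\quad(\lambda,\mu)\in C^*\times M^*(x).
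\]
\end{definition}

\begin{corollary}\label{point}
A point $x\in S$ is not Fritz John critical if and only if some $\eta\in\R^s$ solves the system
\begin{equation}\label{sys}
Jf(x)\eta\in-\inte(C^{**}),\qquad Jg(x)\eta\in-\inte(M^{**}(x)).
\end{equation}
\end{corollary}
\begin{proof}
This is Lemma \ref{key} for $A\eta=(Jf(x)\eta,Jg(x)\eta)$ and $D=C^*\times M^*(x)$. The cone $D^*=C^{**}\times M^{**}(x)$ contains $C\times K$, so its interior is nonempty by Lemma \ref{solid}.
\end{proof}

\section{Pseudoconvexity of quasiconvex vector functions over cones}\label{fun}
Crouzeix and Ferland \cite{cro82} identified the pseudoconvex functions among the differentiable quasiconvex ones by their stationary points. The vector version of their result is \cite[Theorem 1]{iva14}. As in that paper, we perturb the point with the better value, but we take the direction from Lemma \ref{key}.

\begin{definition}[see \cite{iva14}]
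The function $f$ is quasiconvex with respect to $C$ iff $Jf(x)(y-x)\in-C$ whenever $x,y\in X$ and $f(y)\in f(x)-\inte(C)$. It is pseudoconvex iff the same premise gives $Jf(x)(y-x)\in-\inte(C)$. A point $x\in X$ is critical for $f$ iff $Jf(x)^T\lambda=0$ for some nonzero $\lambda\in C^*$.
\end{definition}

Weak global minimizers of $f$ are defined as for (P), with $S=X$.

\begin{lemma}\label{shift}
Let $f$ be quasiconvex, $f(y)\in f(x)-\inte(C)$ and $Jf(x)\eta\in-\inte(C^{**})$. Then $Jf(x)(y-x)\in-\inte(C^{**})$.
\end{lemma}
\begin{proof}
For small $\varepsilon>0$ the point $u=y-\varepsilon\eta$ lies in $X$ and $f(u)\in f(x)-\inte(C)$. Hence $Jf(x)(u-x)\in-C\subset-C^{**}$. Add $\varepsilon Jf(x)\eta$ and use (\ref{add}).
\end{proof}

\begin{theorem}[{\cite[Theorem 1]{iva14}}]
A quasiconvex function $f$ is pseudoconvex if and only if all its critical points are weak global minimizers.
\end{theorem}
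\begin{proof}
Here, and only here, we need the classical equality $C^{**}=C$. To recall its proof, let $v\in C^{**}$ and let $p$ be the point of $C$ nearest to $v$. The first-order conditions are $p-v\in C^*$ and $p\cdot(p-v)=0$. Thus $0\le v\cdot(p-v)=-\norm{p-v}^2$ and $v=p\in C$. The inclusion $C\subset C^{**}$ is trivial.

By Lemma \ref{key} with $D=C^*$, a point $x$ is not critical iff $Jf(x)\eta\in-\inte(C)$ for some $\eta$. When $f(y)\in f(x)-\inte(C)$, Lemma \ref{shift} shows that this is equivalent to $Jf(x)(y-x)\in-\inte(C)$. So $f$ is pseudoconvex iff no point $x$ that admits such a $y$ is critical.
\end{proof}

\section{FJ-pseudoconvex problems with a cone constraint}\label{pcx}
The same perturbation applies to the constraint. The scalar predecessor of the next theorem is in \cite{iva10}.

\begin{definition}[\cite{iva14}]
The problem {\rm (P)} is FJ-pseudoconvex iff $\eta=y-x$ solves {\rm (\ref{sys})} whenever $x,y\in S$ and $f(y)\in f(x)-\inte(C)$.
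\end{definition}

\begin{definition}\label{ssq}
Let $X$ be convex. The function $g$ is strictly scalarly quasiconvex iff for all $x\in S$ and $\mu\in M^*(x)\setminus\{0\}$ the function $\mu\cdot g$ is strictly quasiconvex at $x$:
\[
y\in X\setminus\{x\},\;\;\mu\cdot g(y)\le0\quad\Rightarrow\quad\mu\cdot g(z)<0\;\textrm{ for all }z\in(x,y).
\]
\end{definition}

\begin{theorem}[{\cite[Theorems 2 and 3]{iva14}}]\label{thpcx}
If {\rm (P)} is FJ-pseudoconvex, then all its Fritz John critical points are weak global minimizers. The converse holds when $X$ is convex, $C\ne\R^n$, $f$ is quasiconvex and $g$ is strictly scalarly quasiconvex.
\end{theorem}
\begin{proof}
The first claim follows from Corollary \ref{point} with $\eta=y-x$.

For the converse, let $x,y\in S$ and $f(y)\in f(x)-\inte(C)$. Then $x$ is not critical, so (\ref{sys}) has a solution $\eta$. Lemma \ref{shift} gives $Jf(x)(y-x)\in-\inte(C^{**})$.

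Since $0\notin\inte(C)$, we have $y\ne x$. Hence $z=(x+y)/2$ satisfies $\mu\cdot g(z)<0$ for all unit vectors $\mu\in M^*(x)$. These vectors form a compact set, so the inequalities persist at $u=z-\varepsilon\eta\in X$ for some $\varepsilon>0$. By Definition \ref{ssq}, each such $\mu\cdot g$ is negative on $(x,u)$. As it vanishes at $x$, we get $\mu\cdot Jg(x)(u-x)\le0$. Thus $Jg(x)(u-x)\in-M^{**}(x)$, and by (\ref{add})
\[
\tfrac12Jg(x)(y-x)=Jg(x)(u-x)+\varepsilon Jg(x)\eta\in-\inte(M^{**}(x)).\qedhere
\]
\end{proof}

The conditions $\mu\ne0$ and $C\ne\R^n$ are tacit in \cite{iva14}. That paper also asks for $\mu\cdot g$ to be strictly quasiconvex at $x$, but displays the implication only for feasible $y$. Its proof uses the full form in Definition \ref{ssq}, and the next example shows that this form is needed.

\begin{example}
Take $X=\R^2$, $C=[0,\infty)$, $f(x)=x_1$ and
\[
K=\{(a,b,c)\mid a,c\ge0,\;ac\ge b^2\},\qquad g(x)=-(1,x_1,x_1^2-x_2).
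\]
Then $S=\{x\mid x_2\le0\}$, and $M^*(x)=\{0\}$ if $x_2<0$. At $x=(t,0)$ the cone $M^*(x)$ is generated by $\mu=(t^2,-2t,1)$, and $\mu\cdot g(z)=z_2-(z_1-t)^2$ is negative on $S\setminus\{x\}$. So the implication holds for feasible $y$. Since $Jg(x)^T\mu=(0,1)$, there are no critical points. Yet (P) is not FJ-pseudoconvex, because $\mu\cdot Jg(x)(y-x)=0$ for $y=(t-1,0)$.
\end{example}

\section{FJ-pseudoinvex problems with a cone constraint}\label{pinv}
Hanson \cite{han81} proposed to replace the difference $y-x$ by an arbitrary kernel $\eta(x,y)$. The scalar functions obtained in this way are those whose stationary points are all global minimizers (see \cite{ben86}). Constrained and multiobjective versions are given in \cite{mar85,osu98}, and versions in Banach spaces in \cite{san03}. Antczak and Studniarski \cite{ant21} studied locally Lipschitz problems over cones. We now prove the main theorem of \cite{iva14}, using nothing from Sections \ref{fun} and \ref{pcx}.

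\begin{definition}[\cite{iva14}]
The problem {\rm (P)} is FJ-pseudoinvex iff the system {\rm (\ref{sys})} has a solution $\eta=\eta(x,y)\in\R^s$ whenever $x,y\in S$ and $f(y)\in f(x)-\inte(C)$.
\end{definition}

\begin{theorem}[{\cite[Theorem 4]{iva14}}]\label{main}
Let $f$ and $g$ be Fr\'echet differentiable, and let $C$ and $K$ be closed convex cones with pointed polars. The problem {\rm (P)} is FJ-pseudoinvex if and only if all its Fritz John critical points are weak global minimizers.
\end{theorem}
\begin{proof}
The system (\ref{sys}) does not involve $y$. Hence FJ-pseudoinvexity means that it is solvable at each $x\in S$ that is not a weak global minimizer. By Corollary \ref{point}, this means that no such $x$ is Fritz John critical.
\end{proof}

\begin{remark}
The proof constructs the kernel. Fix $a\in\inte(C)$ and $b\in\inte(K)$. At every noncritical $x\in S$ one may take $\eta=-Jf(x)^T\lambda^0-Jg(x)^T\mu^0$, where $(\lambda^0,\mu^0)$ minimizes
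\[
\tfrac12\norm{Jf(x)^T\lambda+Jg(x)^T\mu}^2-a\cdot\lambda-b\cdot\mu
\]
over $C^*\times M^*(x)$. For the Pareto cone, $a=(1,\dots,1)$ and no constraint, this is a positive multiple of the steepest descent direction of Fliege and Svaiter \cite{fli00}.
\end{remark}

We close by noting that the hypothesis on $K^*$ cannot be omitted.

\begin{example}
Take $X=\R^2$, $f(x)=x_1$, $g(x)=x_2$, $C=[0,\infty)$ and $K=\{0\}$. This problem has neither critical points nor weak global minimizers. It is not FJ-pseudoinvex, since $M^{**}(x)=\{0\}$ has empty interior for all $x\in S$.
\end{example}

\end{document}
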